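\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\F{\mathcal{F}}
\def\Q{\mathcal{Q}}
\def\K{\mathcal{K}}
\def\I{\mathbf{1}}
\def\e{\epsilon}
\def\a{\alpha}
\def\b{\beta}
\def\g{\gamma}
\def\d{\delta}
\def\D{\Delta}
\def\s{\sigma}
\def\th{\theta}
\def\n{\nabla}
\def\df{\mathrm{d}}
\def\tr{\operatorname{tr}}
\def\Id{\mathrm{Id}}
\def\wh#1{\widehat{#1}}
\def\wt#1{\widetilde{#1}}
\def\ol#1{\overline{#1}}
\def\toP{\stackrel{\P}{\longrightarrow}}
\def\toD{\stackrel{\mathcal{D}}{\longrightarrow}}

\title{Minimax threshold estimation for stochastic processes\\ with small semimartingale noise}
\author{Claude}
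\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A differential equation with an unknown drift parameter is perturbed by a small noise $\e Q$ and observed at $n$ equally spaced times. For general semimartingale noise, the known estimators converge at the rate $\e$ when $n\e\to\infty$. We find the minimax rate when $Q$ is an unknown It\^o semimartingale, subject only to upper bounds on the activity and the asymmetry of its small jumps. For symmetric noise of activity $\a<2$, the rate is faster than $\e$ by a power of $n$, and it changes form at $\a=1/2$ and $\a=1$. A threshold estimator attains it with no relation between $n$ and $\e$, no moments of the noise, and no knowledge of $\a$. We also prove asymptotic normality of Shimizu's filtered least squares estimator under discrete sampling, a question that he left open.
\end{abstract}

\section{Introduction}

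Let $X$ be an $\R^d$-valued process on a stochastic basis $(\Omega,\F,(\F_t),\P)$ that solves
\begin{align}
X_t=x_0+\int_0^t b(X_s,\th_*)\,\df s+\e Q_t,\qquad t\in[0,1]. \label{model}
\end{align}
Here $\e>0$ is known, and the unknown $\th_*$ lies in a bounded open convex set $\Theta_0\subset\R^p$ with closure $\Theta$. The noise $Q$ is an It\^o semimartingale with $Q_0=0$. Its law is unknown, and it may depend on $\e$, on $n$ and on the past of $X$. We observe $X$ at $t_k=kh$, $k=0,\dots,n$, where $h=1/n$, and we write $\D_kX=X_{t_k}-X_{t_{k-1}}$.

Inference for this model with Brownian noise is classical; see S{\o}rensen and Uchida \cite{su03}. Long {\it et al.} \cite{lss13,lms17} studied the least squares estimator (LSE) under noise with jumps. To stabilize it, Shimizu \cite{s17} applied a filter of the kind used in \cite{m09,sy06}:
\begin{align}
\wh\th^{S}_\d:=\arg\min_{\th\in\Theta}\sum_{k=1}^n|\D_kX-hb(X_{t_{k-1}},\th)|^2\,\I_{\{|\D_kX|\le\d\}}. \label{sharp}
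\end{align}
His main theorems assume $n\e\to\infty$ and give the same rate $\e$ and the same limit as for the LSE, with convergence of moments if the noise has all moments. His simulations suggested a normal limit. He studied this assuming that every jump is observed, and left the discretely sampled case open. Kobayashi and Shimizu later treated higher order schemes \cite{ks22a} and jump-diffusions with compound Poisson noise \cite{ks22b}. In both papers the drift rate is again $\e$, and $n\e\to\infty$.

Faster rates are known when the noise has a special form. For Markov equations driven by a locally $\a$-stable L\'evy process, with a fixed noise level and a regular nondegenerate scale coefficient, the error can be made of order $n^{1/2-1/\a}$; see Masuda \cite{ma19}, Cl\'ement and Gloter \cite{cg19}, and Kulyk and Masuda \cite{km26}. These results use a stable approximation of the transition law, which a general semimartingale does not have.

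Our aim is to find the best rate for semimartingale noise. Let $\phi_t(x,\th)$ be the flow of $\dot x=b(x,\th)$. Fix a smooth nonincreasing function $w$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$, and put
\begin{align}
\wh\th_\d:=\arg\min_{\th\in\Theta}\sum_{k=1}^nL\Big(\frac{X_{t_k}-\phi_h(X_{t_{k-1}},\th)}{\d}\Big),\qquad L(y):=\int_0^{|y|}rw(r)\,\df r. \label{smooth}
\end{align}
Thus the filter is smooth and acts on the residual. Smooth filters are used by Amorino and Gloter \cite{ag20}, and the flow is used as a predictor in \cite{cg19,km26}. We show that, for symmetric noise with jump activity at most $\a$, the minimax rate is $\e\rho_n$, where
\begin{align}
\rho_n=\begin{cases}
n^{-(1-\a)/\a}, & 0<\a\le1/2,\\
n^{-(2-\a)/(3\a)}, & 1/2<\a<1,\\
(n^{-1}\log n)^{1/3}, & \a=1,\\
n^{-(2-\a)/(\a(2+\a))}, & 1<\a<2,
\end{cases} \label{symrate}
\end{align}
and that \eqref{smooth} attains it with a data-driven $\d$. We also find the minimax rate for each degree of asymmetry. So the rate $\e$ can be improved without any model for the noise, but the improvement is strictly smaller than the factor $n^{1/2-1/\a}$ of the locally stable theory. The formulation over bounded classes of It\^o semimartingales follows Jacod and Rei{\ss} \cite{jr14}, who studied integrated volatility. We do not treat the additional vanishing fractional term allowed in \cite{s17}, or characteristics that are not absolutely continuous in time.

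Section \ref{sec:main} states the upper bound, the lower bound and the adaptive result. Section \ref{sec:normal} gives limit distributions for both \eqref{sharp} and \eqref{smooth}. Section \ref{sec:proof} contains the proofs.

\section{Main results}\label{sec:main}

\subsection{Notation and assumptions}

\begin{itemize}
\item $\|Y\|_*=\sup_{t\le1}|Y_t|$ and $\E_k=\E[\,\cdot\,|\F_{t_k}]$. Filtrations satisfy the usual conditions, and ``$\arg\min$'' means any measurable minimizer.
\item We fix $\th_0\in\Theta_0$ and put $X^0_t=\phi_t(x_0,\th_0)$ and $G_t=\n_\th b(X_t^0,\th_0)\in\R^{d\times p}$.
\item $u=\d/\e$ is the threshold in units of the noise.
\item $C$ and $c$ are positive constants that may change from line to line. They never depend on $n,\e,u,\th_*$, or on the choice of $Q$ in its class.
\item Limits are taken along an arbitrary sequence with $n\to\infty$ and $\e\to0$.
\end{itemize}

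The conditions on the drift are those of \cite{s17}, with less smoothness and no growth bounds in A2.
\begin{description}
\item[A1] $b(x,\th)$ is Lipschitz in $x$, uniformly in $\th\in\Theta$.
\item[A2] $b$ is twice continuously differentiable on $\R^d\times\Theta$.
\item[A3] If $\th\in\Theta$ and $b(X^0_t,\th)=b(X_t^0,\th_0)$ for all $t\in[0,1]$, then $\th=\th_0$.
\item[A4] $I:=\int_0^1G_t^\top G_t\,\df t$ is invertible.
\end{description}

For each $r>0$, the noise has the canonical decomposition \cite[II.2.34]{js03}
\begin{align}
Q_t=\int_0^ta_s(r)\,\df s+Q^c_t+\int_0^t\!\!\int_{|z|\le r}z\,\big(\mu^Q(\df s,\df z)-F_s(\df z)\df s\big)+\sum_{s\le t}\D Q_s\I_{\{|\D Q_s|>r\}}, \label{canon}
\end{align}
where $\mu^Q$ is the jump measure and $\df\langle Q^c\rangle_t=v_t\,\df t$. We call $Q$ {\it symmetric} if every $F_t$ is symmetric and $a_t(r)\equiv0$. Let $0<\a\le2$, $\a/2\le\b\le\a$ and $K>0$. The class $\Q(\a,\b,K)$ consists of all $Q$, on any stochastic basis, such that for all $t$ and all $r\in(0,1]$,
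\begin{description}
\item[N1{[$\a$]}] $\tr v_t+\int(|z|^2\wedge r^2)\,F_t(\df z)\le Kr^{2-\a}$;
\item[N2{[$\b$]}] $|a_t(r)|\le Kr^{1-\b}$.
\end{description}
The first condition bounds the activity, and the second bounds the asymmetry. Symmetric noises satisfy N2[$\a/2$]. The characteristics need only be predictable, and the sizes of jumps larger than $1$ are unrestricted.

\subsection{Minimax behavior of threshold-type estimators}

For $0<u\le1$, put
\[
m(u):=\int_0^u(1\wedge hr^{-\a})\,\df r,\qquad R(u):=u^{1-\b}+u^{-\a}m(u).
\]
For $u\ge h^{1/\a}$, the order of $m(u)$ is $h^{1/\a}$ if $\a>1$, $h(1+\log(u/h))$ if $\a=1$, and $hu^{1-\a}$ if $\a<1$. Hence $R(u_n)\le C\rho_n$ for the following sequences:
\begin{align}
\begin{array}{l|l|l}
 & u_n & \rho_n=\rho_n(\a,\b)\\ \hline
\b\ge1 & 1 & 1\\
\b<1<\a & n^{-1/(\a(1+\a-\b))} & u_n^{1-\b}\\
\b<1=\a & (n^{-1}\log n)^{1/(2-\b)} & u_n^{1-\b}\\
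1/2<\a<1 & n^{-1/(2\a-\b)} & u_n^{1-\b}\\
\a\le1/2 & n^{-1/\a} & n^{-(1-\a)/\a}
\end{array}\label{table}
\end{align}
For $\b=\a/2<1$, this is \eqref{symrate}.

\begin{thm}\label{thm:upper}
Suppose A1--A4. There is $\eta>0$ such that, for all $\a,\b,K$, there are constants $M,n_0,c$ and $(C_q)_{q>0}$ with the following property. If $n\ge n_0$, $\e>0$, $|\th_*-\th_0|\le\eta$, $Q\in\Q(\a,\b,K)$ and $Mh^{1/\a}\le u\le1$, then
\begin{align}
\P\Big(|\wh\th_\d-\th_*|>x\,\e R(u),\ \e\|Q\|_*\le\eta\Big)\le C_qx^{-q}+e^{-cn}\qquad(x,q>0). \label{upper}
\end{align}
In particular, for $u=u_n\vee Mh^{1/\a}$, \eqref{upper} holds with $\rho_n$ in place of $R(u)$.
\end{thm}

The event $\e\|Q\|_*\le\eta$ says only that the noise is small. Its probability tends to one whenever $\|Q\|_*$ is bounded in probability, and then $\wh\th_\d-\th_*=O_p(\e\rho_n)$. No estimator has a better rate.

\begin{thm}\label{thm:lower}
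Suppose A1 and A2. For all $\a,\b,K$ and $\eta>0$, there is $c>0$ such that
\[
\liminf\ \inf_{T}\ \sup_{|\th_*-\th_0|\le\eta}\ \sup_{Q\in\Q(\a,\b,K)}\P\Big(|T-\th_*|\ge c\,\e\rho_n,\ \e\|Q\|_*\le\eta\Big)\ge\frac13,
\]
where $T$ ranges over all functions of $(X_{t_k})_{k\le n}$. If $\b=\a/2<1$, the same holds when the supremum is restricted to symmetric $Q$.
\end{thm}

For $\b=\a/2$, the threshold can be chosen from the data by Lepski's method \cite{l90}, with no logarithmic loss. Write $R_\a$ for the function $R$ with indices $(\a,\a/2)$. Let $\ol u(\a)$ minimize $R_\a$ on $[h^{1/\a},h^{1/4}]$, and let $\ol R(\a)$ be the minimum. Put $j_n=\lceil\log n\rceil$ and $\a_j=2j/j_n$ for $1\le j\le j_n$, and let $\wh\th^{(j)}$ be \eqref{smooth} with $\d=\e\ol u(\a_j)$. Define
\[
\wt\th:=\wh\th^{(\hat\jmath)},\qquad \hat\jmath:=\min\big\{j:\ |\wh\th^{(j)}-\wh\th^{(l)}|\le2\e\ol R(\a_l)\ \text{ for all }j\le l\le j_n\big\}.
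\]
This estimator involves neither $\a$ nor $K$.

\begin{thm}\label{thm:adapt}
Suppose A1--A4, and let $\eta$ be as in Theorem \ref{thm:upper}. For every $\a\in(0,2]$ and $K>0$, there are $n_0,c$ and $(C_q)_{q>0}$ such that
\[
\P\Big(|\wt\th-\th_*|>x\,\e\rho_n(\a,\a/2),\ \e\|Q\|_*\le\eta\Big)\le C_qx^{-q}+e^{-cn}\qquad(x,q>0)
\]
whenever $n\ge n_0$, $\e>0$, $|\th_*-\th_0|\le\eta$ and $Q\in\Q(\a,\a/2,K)$.
\end{thm}

\subsection{Examples and remarks}

\subsubsection{Stable noise with an arbitrary scale}\label{sec:stable}
Let $Q_t=\int_0^t\varsigma_s\,\df Z_s$, where $Z$ is a symmetric $\a$-stable process, $\a<2$, and $\varsigma$ is a bounded predictable matrix process. Then $F_t$ is symmetric and homogeneous of order $\a$, so $Q\in\Q(\a,\a/2,K)$ for some $K$. The scale may be degenerate, path-dependent and nowhere continuous. The error of $\wt\th$ is $O_p(\e/n)$ for $\a=1/2$, and $O_p(\e(n^{-1}\log n)^{1/3})$ for $\a=1$.

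\subsubsection{Moments}
Since $\Theta$ is bounded, integrating \eqref{upper} gives
\[
\E|\wh\th_\d-\th_*|^q\le C_q\big\{(\e R(u))^q+\P(\e\|Q\|_*>\eta)+e^{-cn}\big\}.
\]
Suppose that all moments of $\|Q\|_*$ are bounded and that $\log n\asymp\log(1/\e)$. Then, with the optimal threshold, all moments of $(\e\rho_n)^{-1}(\wh\th_\d-\th_*)$ are bounded.

\subsubsection{The two terms of $R$}
The term $u^{1-\b}$ is the size of the noise that passes the filter. The term $u^{-\a}m(u)$ comes from sampling intervals in which a jump of size about $u$ is accompanied by other movement. A noise that reacts to its own past can turn these intervals into a bias, even if it is symmetric. The proof of Theorem \ref{thm:lower} does this with at most two jumps between consecutive observations.

\subsection{On the conditions for $Q$}

\begin{prop}
{\rm(a)} If $|a_t(1)|+\tr v_t+\int(|z|^2\wedge1)F_t(\df z)$ is bounded, then $Q\in\Q(2,2,K)$ for some $K$.

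{\rm(b)} Let $Q=Q'+Q''$, with no common jumps. Suppose that $Q'$ is symmetric and satisfies N1$[\a]$, and that $Q''$ is the sum of its jumps and satisfies N1$[\b']$, where $\b'\le\a$ and $\b'<1$. Then $Q\in\Q(\a,\b'\vee\frac\a2,K)$ for some $K$.
\end{prop}
\begin{proof}
In both cases N1 is immediate. For (a), use $a_t(r)=a_t(1)-\int_{r<|z|\le1}zF_t(\df z)$. For (b), $|a_t(r)|\le\int_{|z|\le r}|z|F''_t(\df z)\le\int_0^rF_t''(|z|>y)\,\df y\le Cr^{1-\b'}$.
\end{proof}

\section{When is a filtered LSE asymptotically normal?}\label{sec:normal}

We treat two cases together. In the {\it smooth case}, $\wh\th=\wh\th_\d$, $w$ is as above, and $s_n:=0$. In the {\it sharp case}, $\wh\th=\wh\th_\d^S$, $w=\I_{[0,1]}$, and $s_n:=(n\e)^{-1}$. In the sharp case we also need that jump sizes do not accumulate at the threshold:
\begin{description}
\item[N3] $F_t\big(\big||z|-u\big|\le y\big)\le Kyu^{-1-\a}$ for all $t$ and $0<y\le u/2$.
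\end{description}
This holds in Section \ref{sec:stable}, and whenever $F_t(\df z)\le C|z|^{-d-\a}\df z$ on $\{|z|\le2\}$.

Put $\psi_u(z)=zw(|z|/u)$ and $B=u^{-\a}\{m(u)+s_n\}$. The {\it filtered noise} is
\[
Q^u_t:=Q_t-\sum_{s\le t}\{\D Q_s-\psi_u(\D Q_s)\}=\int_0^ta^u_s\,\df s+M^u_t.
\]
To obtain the second form, average \eqref{canon} at the level $ru$ against the probability measure $-\df w(r)$ on $[1/2,1]$. Thus $a_t^u=-\int a_t(ru)\,\df w(r)$, and $M^u$ is a martingale with $|\D M^u|\le u$ and
\[
\df\langle M^u\rangle_t=\Sigma^u_t\,\df t,\qquad\Sigma_t^u:=v_t+\int\psi_u(z)\psi_u(z)^\top F_t(\df z).
\]
On $\Q(\a,\b,K)$ we have $|a_t^u|\le2Ku^{1-\b}$ and $\tr\Sigma^u_t\le Ku^{2-\a}$.

\begin{thm}\label{thm:exp}
Suppose A1--A4, $\th_*=\th_0$, $Q\in\Q(\a,\a,K)$, $\e\|Q\|_*\toP0$, $u\le1$ and $nu^\a\to\infty$. In the sharp case, suppose also N3 and $n\d\to\infty$. Let $\s=\s_{n,\e}\ge u$ be numbers such that $\tr\Sigma_t^u\le C\s^2$, $|a_t^u|\le C\s$ and $\e(\s+B)\to0$. Then
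\[
\e^{-1}(\wh\th-\th_0)=I^{-1}\int_0^1G_t^\top\df Q^u_t+o_p(\s)+O_p(B).
\]
\end{thm}

\begin{remark}
For fixed $Q$ and fixed $u$, we get $\e^{-1}(\wh\th-\th_0)\toP I^{-1}\int_0^1G_t^\top\df Q_t^u$. In the smooth case this does not require $n\e\to\infty$. Theorem 2 of \cite{s17}, in its arXiv version, has $Q$ in place of $Q^u$, although its hypotheses allow $\d=\e/5$. The two limits differ for compound Poisson noise with Gaussian jumps, so that statement needs a further restriction on the threshold.
\end{remark}

For confidence regions, put $\wh G_k=\n_\th b(X_{t_{k-1}},\wh\th)$ and
\[
\wh I=h\sum_k\wh G_k^\top\wh G_k,\qquad\wh\Gamma=\sum_k\wh G_k^\top\wh e_k\wh e_k^\top\wh G_k.
\]
The filtered residual $\wh e_k$ is $\psi_\d(X_{t_k}-\phi_h(X_{t_{k-1}},\wh\th))$ in the smooth case, and $(\D_kX-hb(X_{t_{k-1}},\wh\th))\I_{\{|\D_kX|\le\d\}}$ in the sharp case.

\begin{thm}\label{thm:clt}
In addition to the assumptions of Theorem \ref{thm:exp}, suppose that
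\[
\frac{u+B}{\s}\to0,\qquad\frac1\s\int_0^1|a^u_t|\,\df t\toP0,\qquad\frac1{\s^2}\int_0^1G_t^\top\Sigma^u_tG_t\,\df t\toP\Gamma.
\]
Suppose either that $\Gamma$ is deterministic, or that $\a<2$ and the stochastic basis is the same for all $n,\e$. Then
\[
(\e\s)^{-1}(\wh\th-\th_0)\toD I^{-1}\Gamma^{1/2}\mathcal N,
\]
where $\mathcal N$ is a standard normal vector independent of $\Gamma$. In the second case the convergence is stable. If $\Gamma$ is a.s.\ invertible, then $\wh\Gamma^{-1/2}\wh I(\wh\th-\th_0)\toD\mathcal N$.
\end{thm}

The following special case answers the question in \cite[Section 4]{s17}, with the norming proposed there.

\begin{cor}
Suppose A1--A4 and $\th_*=\th_0$. Let $Q$ be a fixed symmetric L\'evy process that satisfies N1$[\a]$ and N3, and put $\s^2(u)=\tr v+\int_{|z|\le u}|z|^2F(\df z)$. Suppose that $u=\d/\e\le1$ satisfies
\[
\s(u)/u\to\infty,\qquad m(u)+(n\e)^{-1}=o\big(u^\a\s(u)\big),
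\]
and that $\Sigma^u/\s^2(u)\to\Sigma$, which is automatic for $d=1$. Then
\[
\big(\e\,\s(\d/\e)\big)^{-1}(\wh\th^S_\d-\th_0)\toD N\Big(0,\ I^{-1}\int_0^1G_t^\top\Sigma\,G_t\,\df t\ I^{-1}\Big).
\]
\end{cor}
\begin{proof}
N1 gives $u^\a\s(u)\le Cu$. Hence $m(u)=o(u)$ and $(n\e)^{-1}=o(u)$, that is, $nu^\a\to\infty$ and $n\d\to\infty$. Apply Theorem \ref{thm:clt} with $\s=\s(u)$.
\end{proof}

\begin{remark}
The condition $\s(u)/u\to\infty$ is the one of Asmussen and Rosi\'nski \cite{ar01}. For the noise of Section \ref{sec:stable} with a fixed $\varsigma$, we have $\Sigma_t^u=u^{2-\a}\Sigma_t^1$. So Theorem \ref{thm:clt} applies with $\s=u^{1-\a/2}$ as soon as $u\to0$ and $m(u)+s_n=o(u^{1+\a/2})$. For $\wh\th^S_\d$, such thresholds exist whenever $n\e\to\infty$. For $\wh\th_\d$ and $\a>1/2$, it suffices that $u\to0$ and $u/u_n\to\infty$. In that case normality holds within any diverging factor of the minimax rate.
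\end{remark}

\section{Proofs}\label{sec:proof}

\subsection{Preliminary lemmas}

Throughout, $n$ is large and $Q$ is extended as a constant after time $1$. Let $\K$ be the closed ball of radius $\|X^0\|_*+1$ about the origin. Gronwall's inequality gives
\begin{align}
\|X-X^0\|_*\le C(\e\|Q\|_*+|\th_*-\th_0|). \label{gronwall}
\end{align}
Let $H(x,\th)$ be $n\n_\th\phi_h(x,\th)$ in the smooth case and $\n_\th b(x,\th)$ in the sharp case. By A1, A2 and the variational equations, the following hold uniformly on $\K\times\Theta$: $H$ and $\n_\th H$ are bounded, $H\to\n_\th b$, and $\phi_h(x,\th)=x+hb(x,\th)+O(h^2)$. Put
\[
H_k(\th)=H(X_{t_{k-1}},\th)\I_{\{X_{t_{k-1}}\in\K\}},\qquad\ol H_k(\th)=\int_0^1H_k(\th_*+r(\th-\th_*))\,\df r.
\]

\begin{lemma}\label{lem:id}
Under A1--A4, there are $\eta,c>0$ with the following property for large $n$. If $|\th_*-\th_0|\le\eta$ and $\e\|Q\|_*\le\eta$, then $X$ stays in $\K$, and
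\[
h\sum_k|\ol H_k(\th)(\th-\th_*)|^2\ge c|\th-\th_*|^2\qquad(\th\in\Theta).
\]
\end{lemma}
\begin{proof}
The first claim follows from \eqref{gronwall}. If the second fails, there are $\eta_j\to0$, $n_j\to\infty$, paths, and points $\th_j\ne\th_{*,j}$ for which the left side divided by $|\th_j-\th_{*,j}|^2$ tends to $0$. Along a subsequence, $\th_j\to\th$ and $(\th_j-\th_{*,j})/|\th_j-\th_{*,j}|\to e$. By \eqref{gronwall} and the convergence of Riemann sums,
\[
\int_0^1\n_\th b(X_t^0,\th_0+r(\th-\th_0))\,e\,\df r=0\quad\text{for all }t.
\]
If $\th=\th_0$, this contradicts A4. Otherwise $e$ is parallel to $\th-\th_0$, and it contradicts A3.
\end{proof}

For a bounded stopping time $T$, let $\omega_T=\sup_{0\le t\le h}|Q_{T+t}-Q_T|$, and let $\omega^u_T$ be the same quantity for $Q^u$. Note that $\Q(\a,\b,K)\subset\Q(\a,\a,K)$, and that N1 implies $F_t(|z|>r)\le Kr^{-\a}$ for $r\le1$.

\begin{lemma}\label{lem:osc}
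Let $Q\in\Q(\a,\a,K)$, $0<r\le1$ and $2h^{1/\a}\le u\le1$. Then
\begin{gather*}
\P(\omega_T>r\,|\F_T)\le Chr^{-\a},\qquad\E[(\omega_T\wedge u)^2|\F_T]\le Chu^{2-\a},\\
\E[\omega_T\wedge u+\omega_T^u\,|\F_T]\le Cm(u).
\end{gather*}
\end{lemma}
\begin{proof}
Let $\omega(r)$ be the oscillation on $[T,T+h]$ of the first three terms of \eqref{canon}. If $hr^{-\a}\le1$, Doob's inequality gives
\begin{align}
\E[\omega(r)^2|\F_T]\le C(h^2r^{2-2\a}+hr^{2-\a})\le Chr^{2-\a}. \label{doob}
\end{align}
A jump larger than $r$ occurs in $(T,T+h]$ with conditional probability at most $Khr^{-\a}$. This proves the first two bounds, the first being trivial if $hr^{-\a}>1$. Integrating the first gives $\E[\omega_T\wedge u|\F_T]\le Cm(u)$.

Finally, take $r=h^{1/\a}\le u/2$. Then $\omega_T^u$ is at most $\omega(r)$ plus the sum of $|\D Q_t|\wedge u$ over the jumps in $(T,T+h]$ larger than $r$. By \eqref{doob}, its conditional mean is at most $Cr+Kh\big(r^{1-\a}+\int_r^uy^{-\a}\df y\big)\le Cm(u)$.
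\end{proof}

Put $Y_k=\e^{-1}\{X_{t_k}-\phi_h(X_{t_{k-1}},\th_*)\}$. By A1 and Gronwall's inequality,
\begin{align}
|Y_k-\D_kQ|\le Ch\,\omega_{t_{k-1}},\qquad|Y_k|\le2\omega_{t_{k-1}}. \label{Y}
\end{align}
Let $\Psi_k=\psi_u(Y_k)$ in the smooth case, and $\Psi_k=\e^{-1}(\D_kX-hb(X_{t_{k-1}},\th_*))\I_{\{|\D_kX|\le\d\}}$ in the sharp case. The next lemma compares the filtered increment with the increment of the filtered noise. Related comparisons for counts of large increments appear in A\"{\i}t-Sahalia and Jacod \cite{aj09}.

\begin{lemma}\label{lem:comp}
Let $Q\in\Q(\a,\a,K)$ and $2h^{1/\a}\le u\le1$. In the sharp case, suppose N3 and that $n\d$ is large enough. Then, on $\{X_{t_{k-1}}\in\K\}$,
\[
\E_{k-1}|\Psi_k-\D_kQ^u|\le ChB.
\]
\end{lemma}
\begin{proof}
In the sharp case, we may replace $\Psi_k$ by $Y_k\I_{\{|\D_kX|\le\d\}}$ at a cost of $Chs_n\le ChB$. In that case also $|\e^{-1}\D_kX-Y_k|\le Cs_n$, and $s_n/u=(n\d)^{-1}$ is small.

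Let $T=\inf\{t\ge t_{k-1}:|Q_t-Q_{t_{k-1}}|>u/8\}$. Jumps in $(t_{k-1},T)$ have size at most $u/4$, so $\psi_u$ leaves them unchanged. On $\{T>t_k\}$, we have $\D_kQ^u=\D_kQ$ and $\Psi_k=Y_k$. By \eqref{Y}, the error there is at most $Ch(\omega_{t_{k-1}}\wedge u)$, whose conditional mean is at most $Chm(u)$.

On $\{T\le t_k\}$, put $P=Q_{T-}-Q_{t_{k-1}}$ and $J=\D Q_T$. Then $|P|\le u/8$, and by \eqref{Y},
\[
|\D_kQ^u-P-\psi_u(J)|\le\omega^u_T,\qquad|Y_k-P-J|\le2\omega_T+Ch(u+|J|).
\]
We bound $\mathcal E=|\Psi_k-P-\psi_u(J)|$. If $\omega_T>u/32$, then $\mathcal E\le Cu\le C(\omega_T\wedge u)$. If $\omega_T\le u/32$, there are three possibilities.
\begin{itemize}
\item If $|J|\le u/4$, then $|Y_k|\le u/2$ and neither filter acts. So $\mathcal E\le C(\omega_T+hu)$.
\item If $|J|>2u$, then $|Y_k|\ge3u/2$ and $\Psi_k=\psi_u(J)=0$. So $\mathcal E=|P|$.
\item If $u/4<|J|\le2u$, then $\mathcal E\le C(|P|+\omega_T+hu)$ in the smooth case, because $\psi_u$ is Lipschitz uniformly in $u$. The same holds in the sharp case unless $\I_{\{|\D_kX|\le\d\}}\ne\I_{\{|J|\le u\}}$. That can happen only on $A_1\cup A_2$, where
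\[
A_1=\big\{\big||J|-u\big|\le2|P|+C(hu+s_n)\big\},\quad A_2=\big\{\big||J|-u\big|\le4\omega_T\wedge\tfrac u2\big\}.
\]
\end{itemize}
Thus, with the last term absent in the smooth case,
\[
|\Psi_k-\D_kQ^u|\le C\big(hu+\omega_T\wedge u+\omega^u_T+|P|\I_{\{|J|>u/4\}}+u\I_{A_1\cup A_2}\big)\quad\text{on }\{T\le t_k\}.
\]

We take conditional expectations on this event. By Lemma \ref{lem:osc}, its probability is at most $Chu^{-\a}$. Since $hu\le m(u)$, conditioning on $\F_T$ shows that the first three terms contribute at most $Chu^{-\a}m(u)$. By the compensation formula, the fourth contributes at most
\[
C\,\E_{k-1}\int_{t_{k-1}}^{t_k}\big(|Q_{t-}-Q_{t_{k-1}}|\wedge u\big)F_t(|z|>u/4)\,\df t\le Chu^{-\a}m(u).
\]
The width in $A_1$ is at most $u/2$. So the same formula and N3 bound the contribution of $u\I_{A_1}$ by $Chu^{-\a}(m(u)+s_n)$. For $A_2$, condition on $\F_T$ first and then compensate. As $y\mapsto1\wedge hy^{-\a}$ is nonincreasing, N3 gives the bound
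\[
Cu\,\E_{k-1}\int_{t_{k-1}}^{t_k}\int_{||z|-u|\le u/2}\Big(1\wedge h\big||z|-u\big|^{-\a}\Big)F_t(\df z)\,\df t\le Chu^{-\a}m(u).\qedhere
\]
\end{proof}

We use the Burkholder--Rosenthal inequality \cite{b73,llp80}: for a martingale $N$ with $N_0=0$ and $q\ge2$,
\begin{align}
\E|N_1|^q\le C_q\big\{\E(\tr\langle N\rangle_1)^{q/2}+\E\sup\nolimits_t|\D N_t|^q\big\}. \label{BR}
\end{align}

\begin{lemma}\label{lem:field}
Let $N$ be an $\R^d$-valued martingale, indexed by $[0,1]$ or by the $t_k$, with $\tr\langle N\rangle_1\le C\s^2$ and jumps bounded by $C\s$. Then the $C^{1/2}(\Theta)$-norm of $\th\mapsto\sum_kH_k(\th)^\top\D_kN$ has $L^q$-norm at most $C_q\s$, for every $q$.
\end{lemma}
\begin{proof}
Apply \eqref{BR} to the field and its gradient at each $\th$, and integrate over $\Theta$. Then use Morrey's embedding $W^{1,q}(\Theta_0)\subset C^{1/2}(\Theta)$ for $q>2p$.
\end{proof}

Below, $S(\th):=\sum_kH_k(\th)^\top\Psi_k$ and $\|S\|:=\sup_\Theta|S|$.

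\subsection{Proof of Theorem \ref{thm:upper}}

Take $M\ge2$. On $\{X_{t_{k-1}}\in\K\}$, Lemma \ref{lem:comp} and the bound on $a^u$ give $|\E_{k-1}\Psi_k|\le ChR(u)$. Also $|\Psi_k|\le u\le R(u)$, and $\E_{k-1}|\Psi_k|^2\le Chu^{2-\a}\le ChR(u)^2$ by \eqref{Y} and Lemma \ref{lem:osc}. Lemma \ref{lem:field}, applied to the differences $\Psi_k-\E_{k-1}\Psi_k$, yields
\begin{align}
\E\|S\|^q\le C_qR(u)^q. \label{Smom}
\end{align}

Next we compare the contrast at $\th$ and at $\th_*$. The function $L$ is bounded together with its derivatives, $\n L=\psi_1$, and $L(y)\ge(|y|^2\wedge1)/8$. Since $L$ and $\n^2L$ are bounded and Lipschitz, and $L(0)=0$, $\n L(0)=0$, we have
\begin{align}
|L(y+z)-L(y)-L(z)|&\le C(|y|\wedge1), \label{L1}\\
|L(y+z)-L(y)-L(z)-\psi_1(y)^\top z|&\le C(|y|\wedge1)|z|^2. \label{L2}
\end{align}
Take $\eta$ from Lemma \ref{lem:id}, and work on $\{\e\|Q\|_*\le\eta\}$. Put
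\[
y_k=\frac{Y_k}{u},\quad z_k=-\frac{\ol H_k(\th)(\th-\th_*)}{n\d},\quad A=\frac{|\th-\th_*|}{n\d},\quad D(u)=h\sum_k(|y_k|\wedge1).
\]
The contrast \eqref{smooth} at $\th$, minus its value at $\th_*$, is $n\Phi$, where $\Phi=h\sum_k\{L(y_k+z_k)-L(y_k)\}$. We have $|z_k|\le CA$, and $h\sum_k|z_k|^2\ge cA^2$ by Lemma \ref{lem:id}. Hence $h\sum_kL(z_k)\ge c(A^2\wedge1)$. By \eqref{L1} and \eqref{L2},
\[
\Phi\ge c-CD(u)\quad(A\ge1),\qquad\Phi\ge\{c-CD(u)\}A^2-\frac{A\|S\|}{nu}\quad(A\le1).
\]
At $\th=\wh\th_\d$ we have $\Phi\le0$. So there is a constant $d_0>0$ such that
\begin{align}
|\wh\th_\d-\th_*|\le C\e\|S\|\qquad\text{if }D(u)\le d_0\text{ and }\e\|Q\|_*\le\eta. \label{basic}
\end{align}

By \eqref{Y} and Lemma \ref{lem:osc},
\begin{align}
\E_{k-1}(|y_k|\wedge1)\le C\,\frac{m(u)}{u}=C\int_0^1\Big(1\wedge\frac{r^{-\a}}{nu^\a}\Big)\df r. \label{D}
\end{align}
Choose $M$ so that this is at most $d_0/2$ for $u=Mh^{1/\a}$. The Azuma--Hoeffding inequality then gives $\P(D(Mh^{1/\a})>d_0)\le e^{-cn}$. Let
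\[
\Omega_0=\{\e\|Q\|_*\le\eta,\ D(Mh^{1/\a})\le d_0\}.
\]
As $D$ is nonincreasing in $u$, \eqref{Smom} and \eqref{basic} imply
\begin{align}
\E\big[|\wh\th_\d-\th_*|^q\,\I_{\Omega_0}\big]\le C_q(\e R(u))^q\qquad(Mh^{1/\a}\le u\le1). \label{mom}
\end{align}
Markov's inequality gives \eqref{upper}. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

We use Le Cam's two-point method with $\th_0$ and a point $\th_1$ at distance $c_2\e\rho_n$ from it, where $c_2$ is small. For $i=0,1$ we construct a noise in the class, to be used with $\th_*=\th_i$. It suffices that $\|Q\|_*$ is bounded in probability and that the two laws of the data are eventually within $1/4$ in total variation. Indeed, any estimator then errs by at least $c_2\e\rho_n/2$ with probability at least $3/8$ under one of the two laws.

If $\b\ge1$, take $Q=0$ under $\th_1$, and let $X$ be the resulting path. Under $\th_0$, the noise $Q_t=\e^{-1}\int_0^t\{b(X_s,\th_1)-b(X_s,\th_0)\}\df s$ produces the same path. It satisfies $|a_t(r)|\le Cc_2\le K$, which settles this case.

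Now let $\b<1$, so that $\a<2$. Put $u_*=u_n$ if $\a>1/2$ and $u_*=1$ otherwise, and let
\[
U=u_*h^{-1/\a}\ge1,\qquad\tau_n=h^{1-1/\a}\rho_n.
\]
By \eqref{table}, $\rho_n\le u_*^{1-\b}$ and
\begin{align}
\tau_n=U^{-\a}\ \ (\a>1),\qquad\tau_n\asymp\frac{\log U}{U}\ \ (\a=1),\qquad\tau_n=U^{-(2\a-1)^+}\ \ (\a<1). \label{tau}
\end{align}
For $\a=1$ we have $U\to\infty$. In all cases $\tau_n\le1$ and $\tau_nU^{\a-1}\le1$ for large $n$.

In each sampling interval, a first jump will spread out the position. A second jump, whose law depends on the first, will then imitate a shift $\tau\in\R^d$. Steps 1--3 describe this in rescaled units, for $|\tau|\le c_1\tau_n$ with $c_1\le1$ small. The constants $C$ do not depend on $c_1$ or $c_2$.

\medskip\noindent{\it Step 1: the first jump.}
Let $E$ be a standard exponential variable and $\ell=(1+E)^{-2/\a}$. Consider the probability densities
\[
f_\ell(y)=c_0\,\ell^\a(\ell+|y|)^{-d-\a},\qquad f(y)=\E f_\ell(y).
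\]
We have $\ell(1+|y|)\le\ell+|y|\le1+|y|$, and $\ell$ has all negative moments. Hence
\[
f(y)\asymp(1+|y|)^{-d-\a},\qquad|\n f(y)|\le C(1+|y|)^{-d-1-\a}.
\]
Let $\g_V$ be the $N(0,V^2\Id)$ density, $e_0=f-f(\cdot-\tau)$ and $e_V=e_0*\g_V$. For $V=0$ and for $V\ge1$,
\begin{align}
|e_V(y)|\le C|\tau|(1+V)^\a(1+V+|y|)^{-d-1-\a}\le C|\tau|(1+V)^{\a-1}f(y). \label{eV}
\end{align}
As $|\tau|\le1$, it is enough to prove the corresponding bound for $\n(f*\g_V)(y)$, $V\ge1$. For $|y|\le V$, use $|\n\g_V|\le CV^{-d-1}$. For $|y|>V$, split $f$ by a smooth cutoff into a part supported in the ball of radius $|y|/2$ and a part vanishing in the ball of radius $|y|/4$. The first contributes at most $\sup_{|z|\ge|y|/2}|\n\g_V(z)|\le CV^\a|y|^{-d-1-\a}$. The second has gradient bounded by $C|y|^{-d-1-\a}$.

\medskip\noindent{\it Step 2: moving the shift to the scale $U$.}
We claim that there are finitely many integrable functions $g_j$ and numbers $W_j\in(0,U]$ such that
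\begin{gather}
e_0-e_U=\sum_j(g_j-g_j*\g_{W_j}), \label{casc1}\\
\sum_j|g_j|\le Cc_1f,\qquad\sum_j|g_j|(W_j\wedge r)^2\le Cc_1r^{2-\a}f\quad(r>0). \label{casc2}
\end{gather}
We use that $e_V-e_{V'}=e_V-e_V*\g_W$ with $W^2=V'^2-V^2$, for $V<V'$.

For $\a>1$, take the single term $g=e_0$, $W=U$. Then \eqref{casc2} follows from \eqref{tau}, \eqref{eV} and $(U\wedge r)^2\le U^\a r^{2-\a}$.

For $\a=1$, let $J=\lfloor\frac12\log_2U\rfloor$ and write
\[
e_0-e_U=\frac1J\sum_{j=1}^J(e_0-e_{2^j})+\frac1J\sum_{j=1}^J(e_{2^j}-e_U).
\]
The terms of the first sum have $W\le\sqrt U$ and total weight $|e_0|\le C|\tau|f$. Those of the second have $W\le U$ and, by \eqref{eV}, total weight
\[
\frac1J\sum_j|e_{2^j}(y)|\le\frac{C|\tau|}J\sum_{j\ge1}2^j(2^j+|y|)^{-d-2}\le\frac{C|\tau|}Jf(y).
\]
Now use $(W\wedge r)^2\le Wr$ and $\tau_n(\sqrt U+U/J)\le C$.

For $\a<1$, let $J=1+\lfloor\log_2U\rfloor$, $V_0=0$ and $V_j=2^{j-J}U$ for $1\le j\le J$. Telescoping gives \eqref{casc1} with $g_j=e_{V_{j-1}}$ and $W_j\le V_j$. By \eqref{eV}, $|g_j|\le C|\tau|V_j^{\a-1}f$. Since $\sum_jV_j^{\a-1}\le C$, we get the first bound in \eqref{casc2}, and the second for $r\le1$. For $r>1$, \eqref{tau} gives
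\[
\tau_n\sum_jV_j^{\a-1}(V_j\wedge r)^2\le C\tau_n(r\wedge U)^{1+\a}\le C\tau_n(r\wedge U)^{2\a-1}r^{2-\a}\le Cr^{2-\a}.
\]

\medskip\noindent{\it Step 3: the second jump.}
Let $\mu=\g_U-\g_U(\cdot-\tau)$, so that $e_U=f*\mu$ and $\int\mu^+=\int\mu^-$. Define
\begin{align*}
k_0(y,z)&=\frac1{f(y)}\Big\{\sum_jg_j^+(y)\,\g_{W_j}(z)+f(y)\,\mu^-(z)\Big\},\\
k_1(y,z)&=\frac1{f(y)}\Big\{\sum_jg_j^-(y+\tau)\,\g_{W_j}(z)+f(y+\tau)\,\mu^+(z)\Big\}.
\end{align*}
We have $f(\cdot+\tau)\le Cf$ and $|\mu|+U|\n\mu|\le C|\tau|U^{-1}\g_{2U}$. With \eqref{casc2} and $\tau_nU^{\a-1}\le1$, this gives, for all $y$ and $r>0$,
\begin{align}
\int(k_i+|z||\n_zk_i|)\,\df z&\le Cc_1, \label{k1}\\
\int(|z|^2\wedge r^2)\,k_i\,\df z&\le Cc_1r^{2-\a}, \label{k2}\\
\Big|\int_{|z|\le r}z\,k_i\,\df z\Big|&\le Cc_1\tau_n(1\wedge r/U). \label{k3}
\end{align}
Only the terms with $\mu^\pm$ contribute to \eqref{k3}. Take $c_1$ so small that $\int k_i\,\df z\le1/2$.

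Draw $y$ from $f$, and add to it a jump with the sub-probability density $k_i(y,\cdot)$; with the remaining probability, add nothing. The result has a density $\pi_i\ge f/2$, and
\begin{align*}
\pi_0&=f-\sum_j(g_j^+-g_j^+*\g_{W_j})+f*\mu^--f\textstyle\int\mu^-,\\
\pi_1(\cdot-\tau)&=f(\cdot-\tau)-\sum_j(g_j^--g_j^-*\g_{W_j})+f*\mu^+-f\textstyle\int\mu^+.
\end{align*}
By \eqref{casc1}, $\pi_0-\pi_1(\cdot-\tau)=e_U-f*\mu=0$.

For the symmetric statement, delete the terms with $\mu^\pm$ from $k_i$. The kernels are then even in $z$, and $\pi_0-\pi_1(\cdot-\tau)=e_U$. Write $\mathsf H^2(\pi,\pi')=\int(\sqrt\pi-\sqrt{\pi'})^2$. By \eqref{eV} and $\b=\a/2$,
\begin{align}
\mathsf H^2\big(\pi_0,\pi_1(\cdot-\tau)\big)\le2\int\frac{e_U^2}f\le C|\tau|^2U^{\a-2}\le Cc_1^2\,h\rho_n^2u_*^{\a-2}\le Cc_1^2h. \label{hell}
\end{align}

\medskip\noindent{\it Step 4: the noise.}
Let $\lambda=\kappa h^{1/\a}$, with $\kappa\in(0,1]$ chosen below. Under $\th_i$, the noise is piecewise constant, and we define it on $(t_{k-1},t_k]$ given $X_{t_{k-1}}=x$. If $x\notin\K$, it does not move. If $x\in\K$, put
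\[
\tau=\{\phi_h(x,\th_1)-\phi_h(x,\th_0)\}/(\e\lambda).
\]
Then $|\tau|\le Cc_2\tau_n/\kappa\le c_1\tau_n$ if $c_2$ is chosen small after $\kappa$ and $c_1$.

The predicted end point $\phi_{t_k-t}(X_t,\th_i)$ is constant between jumps. A jump $\lambda\zeta$ of $Q$ at time $t$ changes it by $\e\lambda\chi(\zeta)$. Here $\chi$ is a $C^1$-diffeomorphism of $\R^d$ determined by $t$ and $X_{t-}$, and by A1,
\begin{align}
\chi(0)=0,\qquad|\n\chi-\Id|\le Ch. \label{chi}
\end{align}
With a fresh copy of $E$, let $Q$ jump by $\lambda\zeta_1$ at time $t_{k-1}+\frac h2\frac E{1+E}$, where $\zeta_1$ has density $f_\ell$ given $E$. Put $y=\chi_1(\zeta_1)$. At an independent uniform time in the second half of the interval, let $Q$ jump by $\lambda\zeta_2$, where $\zeta_2$ has the sub-probability density $k_i(y,\cdot)$ and is $0$ otherwise. Then
\begin{align}
X_{t_k}=\phi_h(x,\th_i)+\e\lambda\{y+\chi_2(\zeta_2)\}. \label{trans}
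\end{align}

We check N1 and N2 in the natural filtration of $Q$. We have $v_t=0$ and $a_t(r)=\int_{|z|\le r}zF_t(\df z)$. The hazard rate of $E/(1+E)$ at $t'$ is $(1-t')^{-2}=\ell^{-\a}$, where $\ell=(1-t')^{2/\a}$. So, up to the first jump,
\[
F_t(\df z)=2c_0\kappa^\a(\lambda\ell+|z|)^{-d-\a}\df z\le2c_0\kappa^\a|z|^{-d-\a}\df z.
\]
This measure is symmetric, and it satisfies N1 if $\kappa$ is small. After the first jump, $F_t$ is a multiple, by a factor in $[0,4/h]$, of the image of $k_i(y,z)\df z$ under $z\mapsto\lambda z$. So \eqref{k2} gives N1 for small $c_1$, and \eqref{k3} gives
\[
|a_t(r)|\le Cc_1\frac{\tau_n}h\Big(\lambda\wedge\frac rU\Big)\le Cc_1\rho_n\Big(1\wedge\frac r{u_*}\Big)\le Cc_1r^{1-\b}.
\]
Thus $Q\in\Q(\a,\b,K)$, and $Q$ is symmetric when $\mu^\pm$ is deleted. Here N1 holds for all $r>0$, so $\|Q\|_*$ is bounded in probability.

\medskip\noindent{\it Step 5: the laws of the data.}
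By \eqref{chi} and the form of $f_\ell$, the density of $y$ is $f\cdot(1+O(h))$, uniformly. Its squared Hellinger distance from $f$ is therefore $O(h^2)$. Given the first jump and the second time, the sub-probability density of $\chi_2(\zeta_2)$ is within $Cc_1h$ of $k_i(y,\cdot)$ in $L^1$. To see this, put $\chi^r=(1-r)\,\mathrm{id}+r\chi_2^{-1}$, differentiate $k_i(y,\chi^r(z))\det\n\chi^r(z)$ in $r\in[0,1]$, and use \eqref{k1} and \eqref{chi}.

The quantity $\mathsf H^2$ is at most the $L^1$-distance, and it does not increase under Markov kernels. Hence the law of $y+\chi_2(\zeta_2)$ is within $C(h^2+c_1h)$ of $\pi_i$ in $\mathsf H^2$. By \eqref{trans} and Step 3, the two transition laws from any $x\in\K$ are within $C(h+c_1)h$ in $\mathsf H^2$.

Under both hypotheses, $(X_{t_k})$ is a Markov chain. Stop it when it leaves $\K$. By successive conditioning, the Hellinger affinity of the two stopped chains is at least $\{1-C(h+c_1)h\}^n$. So their total variation distance is at most $C\sqrt{h+c_1}$. By \eqref{gronwall}, the probability of leaving $\K$ tends to zero. For small $c_1$, the laws of the data are thus eventually within $1/4$. \qed

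\subsection{Proof of Theorem \ref{thm:adapt}}

For $\a\le\a'\le2$ and $u\le h^{1/4}$, we have
\begin{align}
R_\a(u)\le n^{-(\a'-\a)/8}R_{\a'}(u),\qquad\ol R(\a)\le\ol R(\a')\le n^{C(\a'-\a)}\ol R(\a), \label{cmp}
\end{align}
where $C$ depends only on $\a$. The first two inequalities follow from $R_\a(u)\le u^{(\a'-\a)/2}R_{\a'}(u)$. For the last, evaluate $R_{\a'}$ at $u'=\ol u(\a)\vee h^{1/\a'}$. Then use $u'/\ol u(\a)\le n^{(\a'-\a)/\a^2}$, the concavity of $m$, and $r^{\a-\a'}\le n^{(\a'-\a)/\a}$ for $r\ge h^{1/\a}$.

Also $\ol R(\a)\le C\rho_n(\a,\a/2)$. For $\a<2$, this holds because $u_n\in[h^{1/\a},h^{1/4}]$. For $\a=2$, the function $R_2$ is decreasing, so $\ol u(2)=h^{1/4}$ and $\ol R(2)\le3$.

Let $j_0$ be the least $j$ with $\a_j\ge\a$. For $l=j_0+i\le j_n$, we have $e^i\le n^{\a_l-\a}\le e^{2i+2}$, and hence $\ol u(\a_l)\ge e^{i/4}h^{1/\a}$. So \eqref{mom} applies to $\wh\th^{(l)}$ when $i\ge4\log M$, with an event $\Omega_0$ that does not depend on $l$. Fix an integer $i\ge4\log M$.

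Suppose first that $j:=j_0+i\le j_n$. By \eqref{mom}, \eqref{cmp} and a geometric sum,
\[
\P\big(\Omega_0,\ |\wh\th^{(l)}-\th_*|>\e\ol R(\a_l)\text{ for some }l\ge j\big)\le C_qe^{-qi/8}.
\]
On the rest of $\Omega_0$ we have $\hat\jmath\le j$, and therefore $|\wt\th-\th_*|\le3\e\ol R(\a_j)\le Ce^{Ci}\e\ol R(\a)$.

Suppose next that $j_0+i>j_n$. Then $\ol R(2)\le Ce^{Ci}\ol R(\a)$, and always $|\wt\th-\wh\th^{(j_n)}|\le2\e\ol R(2)$. As $\ol u(2)\ge Mh^{1/\a}$ for large $n$, \eqref{mom} gives $\P(\Omega_0,\ |\wh\th^{(j_n)}-\th_*|>e^i\e\ol R(2))\le C_qe^{-qi}$.

In both cases,
\[
\P\big(\Omega_0,\ |\wt\th-\th_*|>Ce^{Ci}\e\ol R(\a)\big)\le C_qe^{-qi/8},
\]
where $C$ does not depend on $q$. Since $q$ is arbitrary, the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:exp}}

Let $S^u(\th)=\sum_kH_k(\th)^\top\D_kQ^u$. Lemmas \ref{lem:comp} and \ref{lem:field}, with $|a^u|\le C\s$, give
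\begin{align}
\|S-S^u\|=O_p(B),\qquad\|S^u\|_{C^{1/2}(\Theta)}=O_p(\s). \label{SS}
\end{align}

We first show that $|\wh\th-\th_0|\le C\e\|S\|$ with probability tending to one. In the smooth case, $D(u)\toP0$ by \eqref{D}, and \eqref{basic} applies. In the sharp case, write $\I_k=\I_{\{|\D_kX|\le\d\}}$. If $X_{t_{k-1}}\in\K$ and $\I_k=0$, then $\omega_{t_{k-1}}>u/4$. So $h\sum_k(1-\I_k)\toP0$ by Lemma \ref{lem:osc}. Comparing \eqref{sharp} at $\wh\th$ and at $\th_0$ gives
\[
h\sum_k\I_k|\ol H_k(\wh\th)(\wh\th-\th_0)|^2\le2\e\|S\|\,|\wh\th-\th_0|,
\]
and Lemma \ref{lem:id} yields the claim.

Hence $\wh\th\toP\th_0$, and $\wh\th$ is an interior point with probability tending to one. The first order condition then reads
\begin{align}
S(\wh\th)=\Big\{h\sum_kH_k(\wh\th)^\top\Lambda_k\ol H_k(\wh\th)\Big\}\,\e^{-1}(\wh\th-\th_0). \label{foc}
\end{align}
Here $\Lambda_k=\I_k\Id$ in the sharp case. In the smooth case $\Lambda_k=\int_0^1\n\psi_1(y_k+rz_k)\,\df r$, in the notation of the proof of Theorem \ref{thm:upper} with $\th=\wh\th$. Then $|\Lambda_k-\Id|\le C(|y_k|\wedge1+A)$, and $A=O_p(hu^{-\a})$ by \eqref{mom} with $\b=\a$. So $h\sum_k|\Lambda_k-\Id|\toP0$ in both cases, and the matrix in \eqref{foc} tends to $I$ in probability.

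By \eqref{SS}, $S(\wh\th)=S^u(\th_0)+o_p(\s)+O_p(B)$. Put $G^n_t=H_k(\th_0)$ for $t\in(t_{k-1},t_k]$. This process is predictable and bounded, and it tends to $G$ uniformly in probability. Therefore
\[
\E\Big|S^u(\th_0)-\int_0^1G_t^\top\df Q^u_t\Big|^2\le C\s^2\,\E\int_0^1|G^n_t-G_t|^2\df t=o(\s^2).
\]
Substituting in \eqref{foc} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:clt}}

By Theorem \ref{thm:exp}, $(\e\s)^{-1}(\wh\th-\th_0)=I^{-1}N_1+o_p(1)$, where $N_t=\s^{-1}\int_0^tG_s^\top\df M^u_s$. The bracket of $N$ is bounded, $\langle N\rangle_1\toP\Gamma$, and $|\D N|\le Cu/\s\to0$. We use the usual exponential martingale argument; see \cite[Chapter VIII]{js03}.

Fix $\xi\in\R^p$. Let $\Xi$ be the continuous cumulant process of $\xi^\top N$, so that $Z=\exp(\mathrm i\,\xi^\top N-\Xi)$ is a martingale with $Z_0=1$. It is bounded uniformly in $n$ and $\e$. By Taylor's formula, $\Xi_1=-\frac12\xi^\top\langle N\rangle_1\xi+O(u/\s)$. Hence, for a bounded random variable $V'$,
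\[
\E\big[V'e^{\mathrm i\xi^\top N_1}\big]=\E[VZ_1]+o(1),\qquad V:=V'e^{-\xi^\top\Gamma\xi/2}.
\]
If $\Gamma$ is deterministic, take $V'=1$ and use $\E Z_1=1$.

If $\a<2$, then N1 forces $v_t=0$, so $Z$ is purely discontinuous. With $V_t=\E[V|\F_t]$, we have $\E[V(Z_1-1)]=\E\sum_{t\le1}\D V_t\D Z_t$. For any $r>0$, its modulus is at most
\[
\frac{Cu}{\s r}\,\E[V,V]_1+C\Big(\E\sum_{t\le1}|\D V_t|^2\I_{\{|\D V_t|\le r\}}\Big)^{1/2}.
\]
Pass to the limit and then let $r\to0$. This gives $\E[VZ_1]\to\E V$, which is the stable convergence.

It remains to show that $\wh I\toP I$ and $(\e\s)^{-2}\wh\Gamma\toP\Gamma$. The first follows from $\max_k|\wh G_k-G_{t_{k-1}}|\toP0$. For the second, note that $|\e^{-1}\wh e_k-\Psi_k|\le Ch\e^{-1}|\wh\th-\th_0|$ when $X$ stays in $\K$. Together with Lemma \ref{lem:comp} and $|a^u|\le C\s$, this gives
\[
\Big(\sum_k|\e^{-1}\wh e_k-\D_kM^u|^2\Big)^{1/2}=O_p(B+\sqrt h\,\s)=o_p(\s).
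\]
Since $\sum_k|\D_kM^u|^2=O_p(\s^2)$, we may replace $\e^{-1}\wh e_k$ by $\D_kM^u$ and $\wh G_k$ by $G_{t_{k-1}}$ in $\wh\Gamma$. By \eqref{BR}, $\E|\D_kM^u|^4\le C(h^2\s^4+hu^2\s^2)$. Thus the martingale
\[
\s^{-2}\sum_kG_{t_{k-1}}^\top\big\{\D_kM^u(\D_kM^u)^\top-\D_k\langle M^u\rangle\big\}G_{t_{k-1}}
\]
has second moment $O(h+u^2/\s^2)\to0$. Finally, $\s^{-2}\sum_kG_{t_{k-1}}^\top\D_k\langle M^u\rangle G_{t_{k-1}}\toP\Gamma$ by the continuity of $G$. \qed

\end{document}
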